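# Minimax Rates for Stable Panel Experiments with Population Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Under population interference, a unit rarely receives the exposure that a researcher wants to study. A panel experiment can compensate by borrowing from the past if potential outcomes change by at most $\epsilon$ per period, as in the weak stability assumption of Han, Bojinov and Basse. We ask how much precision this assumption buys, and how much of it is lost by randomizing independently over time. We give finite-sample upper bounds, together with lower bounds that apply to every estimator. For the direct effect on a network with $n$ units, maximum degree $\delta$ and independence number $O(n/\delta)$, the bounds match up to constants. When $\epsilon$ is small and the panel is long, the minimax mean squared error over all designs is of order $\epsilon^2\delta^2/n$. Restricting to temporally independent designs multiplies it by $\log\delta$. If outcomes depend on the last $p$ periods and $n$ is large, the multiplier becomes $\delta^{4/3}(\log\delta)^{-2/3}$ for $p=2$ and $\delta^{p-1+1/(p+1)}$ for $p\ge3$. Without carryover, we determine both minimax rates for every $\epsilon$.

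## 1 Introduction

Randomized experiments with interference are usually analyzed through exposure mappings, which summarize the assignments that matter to each unit (Aronow and Samii, 2017). Many exposures of interest are scarce. Two neighbors, for example, cannot both be the only treated unit in their neighborhoods. Repeating the experiment reveals more potential outcomes, but these say nothing about the present effect unless outcomes are related over time.

Han, Bojinov and Basse (2021) supply such a relation. They call potential outcomes *$\epsilon$-weakly stable* if each moves by at most $\epsilon$ between consecutive periods. To estimate the effect at a given time, they take a convex combination of current and past Horvitz–Thompson estimators, accepting bias in return for lower variance. Most of their results concern temporally independent assignments, and their conclusion lists both this restriction and the theory of stability as unfinished.

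For a single period, the limits of estimation are increasingly well understood. Kandiros, Pipis, Daskalakis and Harshaw (2024) obtain variance $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of a graph recording which exposures conflict. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theories. In particular, they show that the risk is at least of order $1/m$ when an assignment can reveal at most $m$ relevant outcomes.

Using repeated measurements to gain precision is an old idea. Jessen (1942) and Patterson (1950) study surveys with partly overlapping samples under a specified correlation structure. Bailey, Muth and Nourse (1963) build price indices from differences between repeated sales of a house. Bojinov and Shephard (2019) use past outcomes as proxies in time series experiments. Related difference estimators appear in stochastic optimization (Nguyen et al., 2017) and in the tracking of slowly varying sequences (Gokhale, Khodak and Silwal, 2026). Our estimators draw on these ideas. To our knowledge, however, the minimax risk under weak stability has not been determined, either over all designs or over temporally independent ones.

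We study both problems, starting without carryover effects (Section 3). For temporally independent designs, we construct an estimator from within-unit differences at many time scales and prove a lower bound of the same form. The lower bound allows assignment probabilities to vary arbitrarily across units and periods. We then show that a design which holds exposures for two periods does better, and that adaptive designs cannot improve on its rate.

We next allow outcomes to depend on the last $p$ periods (Section 4). For unrestricted designs, carryover only replaces $\epsilon$ by $p\epsilon$. For temporally independent designs, it changes the power of the degree. Table 1 summarizes the results in our main example.

| Design | Estimator | Memory | Worst-case mean squared error |
|---|---|---|---|
| Best single-period | Best | $p=1$ | $\delta/n$ (known) |
| Any temporally independent | Fixed convex combination | $p=1$ | at least $\min\{\delta/n,(\epsilon\delta/n)^{2/3}\}$ |
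| Best temporally independent | Best | $p=1$ | $\epsilon^2\delta^2\log\delta/n$ |
| Best temporally independent | Best | $p=2$ | $\epsilon^2\delta^{10/3}(\log\delta)^{-2/3}/n$ |
| Best temporally independent | Best | fixed $p\ge3$ | $\epsilon^2\delta^{p+1+1/(p+1)}/n$ |
| Best unrestricted | Best | any fixed $p$ | $\epsilon^2\delta^2/n$ |

*Table 1. Orders of magnitude for the direct effect in Example 2, when $\epsilon\le1/(\delta+1)$ and $\delta,n,T$ are sufficiently large.*

Section 2 fixes notation, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Setup

### 2.1 Assignments

There are $n$ units and $T$ periods, and $W_t\in\{0,1\}^n$ is the assignment in period $t$. A *design* may choose $W_t$ using auxiliary randomness and all earlier assignments and outcomes. It is *temporally independent* if it does not use outcomes and $W_1,\dots,W_T$ are mutually independent. Their distributions may differ and may be degenerate.

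### 2.2 Potential outcomes and stability

Until Section 4, unit $i$ has exposure $f_i(W_t)$ in period $t$, and we observe $Y_{i,t}(f_i(W_t))$. The mappings $f_i$ are known, and the potential outcomes are fixed numbers.

**Assumption 1 (Bounded and weakly stable outcomes).** For a given $\epsilon\in(0,1]$ and all units $i$, periods $t$ and exposures $e$,
$$|Y_{i,t}(e)|\le1,\qquad |Y_{i,t+1}(e)-Y_{i,t}(e)|\le\epsilon .$$

Other outcome bounds follow by rescaling.

### 2.3 Causal effects and risk

For two distinct attainable exposures $k,k'$, which may depend on the unit, our estimand is the temporal exposure contrast in the last period,
$$\tau=\frac1n\sum_{i=1}^n\{Y_{i,T}(k)-Y_{i,T}(k')\}.$$
An estimator may use the data, the auxiliary randomness and $\epsilon$. Its *risk* is the supremum of $\mathbb E(\hat\tau-\tau)^2$ over potential outcomes satisfying Assumption 1. Let $R_{\rm all}$ be the infimum of the risk over all designs and estimators, and $R_{\rm ind}$ the infimum when the design must be temporally independent.

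It is convenient to count time backwards: period $T+1-a$ has *age* $a$. A *cell* is one of the $2n$ pairs $v=(i,k)$ or $v=(i,k')$. Its signed outcome $y_v(a)$ is $Y_{i,T+1-a}(k)$ or $-Y_{i,T+1-a}(k')$, respectively. Thus $\tau=n^{-1}\sum_vy_v(1)$. An assignment $w$ *exposes* the cell $(i,e)$ if $f_i(w)=e$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless we say otherwise.

### 2.4 Measures of interference

Our rates involve an effective sample size per period, $m\ge1$, and a waiting time between exposures, $d\ge2$.

**Definition 1 (Scheme of type $(m,d)$).** A *scheme* is a random one-period assignment together with events $E_v$, each implying that cell $v$ is exposed. Put $\pi_v=\mathbb P(E_v)$ and $Z_v=\mathbf 1(E_v)/\pi_v$. The scheme has type $(m,d)$ if every $\pi_v\ge1/d$ and the operator norm of $\operatorname{Cov}(Z)$ is at most $n/m$.

The Horvitz–Thompson estimator of such a scheme has variance at most $2/m$.

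To construct designs, we use the conflict graph of Kandiros et al. (2024, 2026). For each cell, fix an assignment of some subset of the units that guarantees its exposure. Two cells are adjacent if these partial assignments disagree on some unit. Any independent set of cells can then be exposed at once. Write $\lambda\ge1$ for the largest adjacency eigenvalue of this graph and $\chi$ for its chromatic number, so that $\chi\le\lambda+1$ (Wilf, 1967). A *census* exposes the color classes one after another.

## 3 Stable panel experiments without carryover effects

Put
$$\sigma=\min\{1,\epsilon d\},\qquad A_*=\max\{1,\sqrt{d/m}\},\qquad B_*=\frac{\sigma^2}{\epsilon^2d}=\min\Big\{d,\frac1{\epsilon^2d}\Big\}.$$
Three functions of $(m,d,\epsilon)$ describe our results:
$$\Gamma=\min\Big\{\frac1m,\Big(\frac\epsilon m\Big)^{2/3}\Big\},\qquad
\Phi=\begin{cases}\dfrac{\epsilon^2d}{m}\log_2\dfrac{2B_*}{A_*},&B_*\ge A_*,\\[6pt] \Gamma,&B_*<A_*,\end{cases}
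\qquad \Psi=\frac{\epsilon\sigma}{m}.$$
They govern convex combinations, temporally independent designs and unrestricted designs, respectively. When $\epsilon\le1/d$, we have $\Psi=\epsilon^2d/m$ and $\Phi\asymp\Psi\log d$.

### 3.1 Temporally independent designs

Repeat a scheme independently, and let $Z_v(a)$ be its normalized indicator at age $a$. Divide the ages into windows $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. We estimate the change in the average effect between adjacent windows from the cells seen in both:
$$D_j=\frac1{n\,2^{2j+1}}\sum_v\sum_{a\in I_j}\sum_{a'\in I_{j+1}}Z_v(a)Z_v(a')\{y_v(a)-y_v(a')\}.$$

Choose $A=2^{j_0}\le B=2^{j_1}\le d$. Let $b_v=y_v(a)$ at the smallest age $a\ge2B$ with $Z_v(a)\ne0$, and let $b_v=0$ if there is no such age. The *ladder estimator* is
$$\hat\tau_{A,B}=\frac1n\sum_v\Big[b_v+\frac1B\sum_{a\in I_{j_1}}Z_v(a)\{y_v(a)-b_v\}\Big]+\sum_{j=j_0}^{j_1-1}D_j.\tag{1}$$
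It estimates the effect in an old window and then moves toward the present one window at a time.

**Theorem 1.** *Suppose a scheme of type $(m,d)$ is repeated independently for $T\ge2d\{1+\log(1/\sigma)\}$ periods. Under Assumption 1,*
$$\mathbb E(\hat\tau_{A,B}-\tau)^2\le16\epsilon^2(A-1)^2+108\,\frac{\epsilon^2d}{m}\log_2\frac BA+\frac{42\sigma^2}{mB}.\tag{2}$$
*For suitable $A$ and $B$, the right side is $O(\Phi)$.*

With $A=1$, the estimator is unbiased whether or not stability holds. If also $B$ is the largest power of two not exceeding $d$, it attains $O(\Phi)$ throughout $\epsilon\le1/d$ without using $\epsilon$. For known $\epsilon$, (2) and Markov's inequality give finite-sample confidence intervals.

The logarithm has a simple interpretation. About $m4^j/d$ within-cell pairs link $I_j$ to $I_{j+1}$, and each difference has size about $\epsilon2^j$. Every doubling of the age therefore contributes the same variance, $\epsilon^2d/m$. The next theorem shows that neither another estimator nor a better allocation of assignment probabilities avoids this accumulation. It requires only that one exposure be scarce:
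$$\sum_{i=1}^n\mathbb P\{f_i(W_t)=k\}\le \frac nd\qquad\text{for every }t.\tag{3}$$

**Theorem 2.** *Let $d\ge2$ and $m=n/d\ge1$. For any $T$ and any temporally independent design satisfying (3), every estimator has risk $\gtrsim\Phi$.*

We can now assess the estimator of Han, Bojinov and Basse.

**Proposition 1.** *In the setting of Theorem 2, suppose all exposure probabilities are positive. Every convex combination of the per-period Horvitz–Thompson estimators with nonrandom weights has risk at least $\Gamma/64$.*

The proposition covers the oracle weights that their data-dependent procedure estimates. Averaging over periods attains the optimal rate when $B_*<A_*$, where repeated observations are too scarce to help. As $\epsilon\to0$, however, its risk falls no faster than $\epsilon^{2/3}$, while that of the ladder falls like $\epsilon^2$.

### 3.2 Unrestricted designs

A dependent design can create repeated observations deliberately. We combine the overlapping samples of rotation surveys with the conflict graph design.

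Fix an integer $B\ge1$. A *spell* $(v,a)$, with $1\le a\le B$, is a request to expose $v$ at ages $a$ and $a+1$. Two spells conflict if their cells are adjacent and their ages differ by at most one. Select a random set of nonconflicting spells as in Lemma 1 of the Appendix, and carry them out. Let $X_{v,a}$ be the selection indicator divided by its probability.

If $\epsilon\chi\le1$, take $B=\chi$, run a census immediately before these periods, and let $b_v$ be the census outcome of $v$. Otherwise take $B=\lceil1/\epsilon\rceil$ and $b_v=0$. Define
$$\hat\tau=\frac1n\sum_v\Big[b_v+\frac1B\sum_{a=1}^BX_{v,a}\big\{y_v(a)-b_v+(B-a)\big(y_v(a)-y_v(a+1)\big)\big\}\Big].\tag{4}$$

**Theorem 3.** *If $T\ge2\chi+1$, the estimator (4) is unbiased, and under Assumption 1,*
$$\operatorname{Var}(\hat\tau)\le324\,\frac\lambda n\,\epsilon\min\{1,\epsilon\chi\}.$$

**Theorem 4.** *Suppose no assignment gives exposure $k$ to more than $m$ units, where $m$ is a positive integer and $d=n/m\ge2$. Then $R_{\rm all}\ge\Psi/288$ for every $T$.*

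Theorem 3 multiplies the single-period bound $O(\lambda/n)$ by $\epsilon\min\{1,\epsilon\chi\}$ on every network. For the total effect, $\chi=2$, so the factor is always of order $\epsilon^2$. Theorem 4 shows that for scarce exposures the quadratic regime cannot begin until $\epsilon$ is of order $1/d$, even with an adaptive design.

### 3.3 Two examples

In both examples, a unit's exposure consists of its own treatment and its fraction of treated neighbors.

**Example 1 (Total effect under a Bernoulli design).** Consider a $\delta$-regular network in which the closed neighborhoods of any two units share at most $\delta/2+2$ units. Assign all treatments by independent fair coins, and put $d=2^{\delta+1}$. If $n\ge10d$ and $T$ is as in Theorem 1, the smallest risk for the total effect under this design is $\asymp\Phi(n/d,d,\epsilon)$. For $\epsilon\le1/d$, this is $\asymp\epsilon^2\delta4^\delta/n$.

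**Example 2 (Direct effect).** Let $k$ mean treated with no treated neighbor, and $k'$ untreated with no treated neighbor. Suppose the network has maximum degree $\delta\le n/18$ and independence number at most $\min\{n/2,\gamma n/\delta\}$. Disjoint groups of equal size and ring lattices satisfy the latter condition with $\gamma=2$. If $T\ge C\delta\log(2/\epsilon)$ for an absolute constant $C$, then
$$R_{\rm ind}\asymp\Phi(n/\delta,\delta+1,\epsilon),\qquad R_{\rm all}\asymp\frac\delta n\,\epsilon\min\{1,\epsilon\delta\},$$
with constants depending only on $\gamma$.

In Example 2, temporal independence costs a factor of order $\log(2\delta)$ when $\epsilon\le1/\delta$. If $n\ge\delta^2$, the cost peaks at order $\sqrt\delta$, when $\epsilon\asymp\delta^{-1/2}$.

## 4 Stable panel experiments with carryover effects

Suppose now that the exposure in period $t\ge p$ is the tuple $(f_i(W_{t-p+1}),\dots,f_i(W_t))$. We contrast the sustained exposures $(k,\dots,k)$ and $(k',\dots,k')$, and retain Assumption 1. Thus $y_v(a)$ is observed exactly when $v$ is exposed at all of the ages $a,\dots,a+p-1$. The stratified example of Han, Bojinov and Basse has this form with $p=2$. The conflict graph and condition (3) still refer to single periods.

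### 4.1 Unrestricted designs

**Theorem 5.** *With memory $p$, the bounds of Theorems 3 and 4 hold with $\epsilon$ replaced by $\epsilon_p=\min\{1,p\epsilon\}$. For the upper bound, each assignment is held for $p$ periods and $T\ge p(2\chi+1)$.*

When $p$ is fixed, carryover therefore changes these bounds only by a constant factor.

### 4.2 Temporally independent designs

Independence is much more costly here. For $p\ge2$, put $\omega=(\log d)^2$ if $p=2$ and $\omega=1$ otherwise, and define
$$\rho_p(d)=d^{p+1}\Big(\frac d\omega\Big)^{1/(p+1)}=\begin{cases}d^{10/3}(\log d)^{-2/3},&p=2,\\ d^{\,p+1+1/(p+1)},&p\ge3.\end{cases}$$

**Theorem 6.** *Fix $p\ge2$, and let $d$ exceed a constant depending on $p$. The following hold with constants depending only on $p$.*

*(a) If the conflict graph has maximum degree at most $d$ and $T\ge4pd$, some temporally independent design admits an unbiased estimator with risk $\lesssim\epsilon^2\rho_p(d)/n$. Neither depends on $\epsilon$.*

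*(b) If $\epsilon\le1/d$ and $n\ge\rho_p(d)$, then for any $T$ and any temporally independent design satisfying (3), every estimator has risk $\gtrsim\epsilon^2\rho_p(d)/n$.*

The design in (a) explains the exponent. Split the cells into $A$ classes, and let the classes take turns having their exposure probabilities raised from about $1/d$ to about $A/d$. Comparing a cell's outcome during its turn with an earlier census costs variance $\epsilon^2d^2(d/A)^p$. Carrying that outcome forward to the present by one-period differences costs $\epsilon^2Ad^{p+1}$. The two costs balance at $A=d^{1/(p+1)}$. When $p=2$, a second turn at an intermediate age saves a power of the logarithm. Part (b) shows that no further refinement helps.

In Example 2, Theorems 5 and 6 give the last three rows of Table 1.

## 5 Conclusion

Weak stability is most useful when it is applied to repeated observations of the same unit under the same exposure. Independent randomization produces such observations only by chance. For very stable outcomes this costs a logarithm of the degree without carryover, and a power of the degree with it.

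Three limitations remain. First, our upper and lower bounds hold for general interference structures but need not match on every network, a gap already present for a single period. Second, outside the range $\epsilon\lesssim1/d$, our optimal procedures use $\epsilon$, and we have not studied adaptation to it. Third, the lower bound in Theorem 6 is restricted to small $\epsilon$ and large $n$.

## Appendix: Proofs

### A.1 Technical tools

The first lemma is a version of the conflict graph design of Kandiros et al. (2024). We include a proof for completeness.

**Lemma 1.** *Let a graph have adjacency matrix $M$ with $\|M\|\le\Lambda$, where $\Lambda\ge1$. There is a random independent set whose inclusion probabilities are at least $1/(4\Lambda)$ and whose normalized indicators $X$ satisfy $\|\operatorname{Cov}(X)\|\le6\Lambda$.*

*Proof.* Every induced subgraph has average degree at most $\Lambda$. We can therefore order the vertices so that each has at most $\Lambda$ earlier neighbors. Mark vertices independently with probability $q=1/(2\Lambda)$, and select each marked vertex that has no marked earlier neighbor. The selection probability is at least $q/2$, so the variances of the $X$'s are at most $4\Lambda$.

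Adjacent vertices have covariance $-1$. Distinct nonadjacent vertices with $r$ common earlier neighbors have covariance $(1-q)^{-r}-1\in[0,r/\Lambda]$. Hence the covariance matrix is bounded entrywise in absolute value by $4\Lambda I+M+M^2/\Lambda$, whose norm is at most $6\Lambda$. ∎

In every lower bound, we set all potential outcomes to zero except those under $k$, or under sustained $k$ in Section 4. We denote these by $y_i(a)$, and let $S_i$ be the set of ages at which $y_i$ is observed. Exposure probabilities at ages beyond $T$ are zero.

The second lemma adapts the van Trees argument (Gill and Levit, 1995). It says that a signal shared by all units is hard to estimate if unit-level noise can imitate it at the observed ages.

**Lemma 2.** *Fix a design that does not use outcomes, and let $A\ge1$. Let $h_i$ and finitely many $\psi_{ij}$ be functions of age such that*
$$y_i=\theta h_i+\sum_j\xi_{ij}\psi_{ij}$$
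*satisfies Assumption 1 whenever $|\theta|\le\epsilon A/8$ and all $|\xi_{ij}|\le\epsilon/8$. Let $g_i$ be a vector depending on $S_i$ such that the surrogate $\tilde h_i=\sum_jg_{ij}\psi_{ij}$ equals $h_i$ on $S_i$. Put $\Delta=n^{-1}\sum_i\{h_i(1)-\tilde h_i(1)\}$. Then every estimator has risk at least*
$$\frac{\epsilon^2(\mathbb E\Delta)^2}{640\big(A^{-2}+\sum_i\mathbb E\|g_i\|^2\big)}.$$

*Proof.* The density $\frac{15}{16}(1-x^2)^2\mathbf 1(|x|\le1)$ is continuously differentiable and has Fisher information $10$. Draw $\theta$ and the $\xi_{ij}$ independently from this density, rescaled to their ranges. We may truncate $\hat\tau$ to $[-2,2]$.

Condition on all randomness of the design. Moving $(\theta,\xi)$ in the direction $(1,-g)$ leaves the data unchanged and changes $\tau$ at rate $\Delta$. Let $V$ be the derivative of the log prior density in this direction. Integration by parts along lines in this direction gives
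$$\mathbb E\{(\hat\tau-\tau)V\mid\text{design}\}=\Delta.$$
The coordinate scores are independent and centered, so
$$\mathbb E(V^2\mid\text{design})=640\epsilon^{-2}\Big(A^{-2}+\sum_i\|g_i\|^2\Big).$$
Averaging over the design and applying Cauchy–Schwarz bounds the Bayes risk, and hence the risk. ∎

We will use the ramps
$$\phi_j(a)=\min\{1,(2-a/2^j)_+\},\qquad\psi_j=2^j\phi_j.$$
The function $\phi_j$ equals one for $a\le2^j$ and zero for $a\ge2^{j+1}$. The function $\psi_j$ has slope $-1$ between these ages and is flat elsewhere.

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Put $U_a=Z(a)-\mathbf 1$ and $\Sigma=\operatorname{Cov}(Z)$, and write $\circ$ for the entrywise product. The Schur product theorem gives $(\|\Sigma\|I-\Sigma)\circ\Sigma\succeq0$. Since $\Sigma_{vv}\le d$, it follows that $\|\Sigma\circ\Sigma\|\le dn/m$. Thus, for $a\ne a'$ and $\|x\|_\infty\le r$,
$$\operatorname{Var}\big(n^{-1}\langle U_a,x\rangle\big)\le\frac{2r^2}m,\qquad
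\operatorname{Var}\big(n^{-1}\langle U_a\circ U_{a'},x\rangle\big)\le\frac{2dr^2}m.\tag{5}$$

*Bias.* Let $\mu_j$ be the average of $n^{-1}\sum_vy_v(a)$ over $a\in I_j$. Then $\mathbb ED_j=\mu_j-\mu_{j+1}$. The first term of (1) has mean $\mu_{j_1}$ conditional on $b$. Hence $\mathbb E\hat\tau_{A,B}=\mu_{j_0}$, which is within $4\epsilon(A-1)$ of $\tau$.

*The differences.* Put $w=2^j\le d$. The outcome differences in $D_j$ are at most $3\epsilon w$ in absolute value. Expand
$$Z(a)\circ Z(a')-\mathbf 1=U_a+U_{a'}+U_a\circ U_{a'}.$$
Collect one linear term for each age and one quadratic term for each pair. Distinct terms are uncorrelated, so (5) gives
$$\operatorname{Var}(D_j)\le\frac{18\epsilon^2w^2}{m}\Big(\frac1w+\frac1{2w}+\frac d{2w^2}\Big)\le\frac{36\epsilon^2d}m.$$

*The first term.* Let $a\in I_{j_1}$. If a baseline observation of $v$ exists, its age exceeds $a$ by at most $d+G$, where $G$ is geometric with parameter $\pi_v$. We have $\mathbb E(d+G)^2\le6d^2$. The probability that no baseline exists is at most $e^{-(T-2d)/d}\le\sigma^2$. Therefore
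$$\mathbb E\{y_v(a)-b_v\}^2\le\min\{4,\,6\epsilon^2d^2+\sigma^2\}\le7\sigma^2 .$$
Conditioning on $b$ and using $\|\Sigma\|\le n/m$, the first term has variance at most $14\sigma^2/(mB)$.

The $D_j$ with even $j$ are independent, as are those with odd $j$. Splitting (1) into these two sums and the first term proves (2).

*Tuning.* If $B_*\ge A_*$, round $A_*$ and $B_*$ down to powers of two. The first and third terms of (2) are then $O(\epsilon^2d/m)$, and the second is $O(\Phi)$.

If $B_*<A_*$, then $B_*<d$, so $\epsilon d>1$ and $\sigma=1$. Put
$$x_*=\max\{1,(\epsilon^2m)^{-1/3}\},\qquad\text{so that}\quad\Gamma=\frac1{mx_*}.\tag{6}$$
Here $x_*\le\epsilon^{-2/3}\le d$. Taking $A=B$ to be $x_*$ rounded down to a power of two makes (2) at most $100\Gamma$. ∎

**Proof of Theorem 2.** Let $L=2^J$ be the largest power of two not exceeding $\sigma/\epsilon$. Fix
$$A=2^{j_0}\le B=2^{j_1}\le\min\{L,\max(1,d/4)\},\qquad\ell=j_1-j_0+1.\tag{7}$$

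*Step 1: the signal.* We place each unit's signal at the scales where the design observes it rarely. Define
$$P_{is}=\sum_{a\in I_s}\mathbb P(a\in S_i),\qquad P^-_{ij}=\sum_{s\le j}(j-s+1)P_{is},\qquad P^+_{ij}=\sum_{s>j}4^{-s}P_{is}.$$
By (3), their averages over $i$ are at most $2^s/d$, $4\cdot2^j/d$ and $2^{-j}/d$, respectively. Let $G_i$ consist of those $j\in[j_0,j_1]$ for which
$$P^-_{ij}\le64\cdot2^j/d,\qquad P^+_{ij}\le16\cdot2^{-j}/d.\tag{8}$$
By Markov's inequality, each $j\in[j_0,j_1]$ belongs to $G_i$ for at least $7n/8$ units.

Take $h_i=\sum_{j\in G_i}\phi_j$, with noise functions $\psi_0,\dots,\psi_J$. In Lemma 2, the total coefficient of each $\psi_j$ is at most $\epsilon/4$ in absolute value. The paths thus have increments at most $\epsilon/4$ and height at most $\epsilon L/2\le1$, as required.

*Step 2: the surrogate.* Fix $i$. Let $a_1$ be the smallest element of $S_i$ and $u$ its window index, with $u=\infty$ if $S_i$ is empty. Let $u'$ be the smaller of $J+1$ and the window index of the second smallest element, with $u'=J+1$ if there is none. Since $I_0$ contains one age, $u'\ge1$.

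Replace each $\phi_j$ in $h_i$ as follows.

- If $j<u$, replace it by zero. It vanishes on $S_i$.
- If $u\le j<u'-1$, replace it by $\phi_j(a_1)\phi_{u'-1}$. The two functions agree at $a_1$ and vanish on the rest of $S_i$.
- Otherwise keep it.

The resulting sum $\tilde h_i$ agrees with $h_i$ on $S_i$. Each replacement has value in $[0,1]$ at age one, so
$$h_i(1)-\tilde h_i(1)\ge\#\{j\in G_i:j<u\}.$$
For $j\le j_1$, the average over units of $\mathbb P(u\le j)$ is at most $(2B-1)/d\le1/2$. Hence $\mathbb E\Delta\ge3\ell/8$.

*Step 3: the size of the surrogate.* Let $N$ count the $j\in G_i$ with $u\le j<u'$. Since $N^2\le2(1+\dots+N)$,
$$\begin{aligned}\|g_i\|^2&\le4^{1-u'}N^2+\sum_{j\in G_i,\ j\ge u'}4^{-j}\\
&\le\sum_{j\in G_i}\Big\{8(j-u+1)4^{-u'}\mathbf 1(u\le j<u')+4^{-j}\mathbf 1(u'\le j)\Big\}.\end{aligned}$$
Temporal independence gives $\mathbb P(u=s,u'=s')\le P_{is}P_{is'}$ for $s\le s'\le J$. Also $\mathbb P(u=s,u'=J+1)\le P_{is}$. By (8), the $j$th summand therefore has expectation at most
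$$8P^-_{ij}\big(P^+_{ij}+4^{-J-1}\big)+4^{-j}(P^-_{ij})^2\lesssim\frac1{d^2}+\frac{2^j}{dL^2}.$$
Sum over $j$ and $i$, and use $L^{-2}\le4/(dB_*)$. Lemma 2 yields
$$\text{risk}\gtrsim\frac{\epsilon^2\ell^2}{A^{-2}+(m/d)(\ell+B/B_*)}.\tag{9}$$

*Step 4: tuning.* For $1\le x\le\sigma/\epsilon$, let $[x]$ be the largest power of two not exceeding $\max\{1,x/4\}$. Then $x/8\le[x]\le x$, and $[x]$ satisfies the upper limit in (7).

If $B_*\ge A_*$, take $A=[A_*]$ and $B=[B_*]$, noting that $B_*\le\sigma/\epsilon$. Then $A^{-2}\le64m/d$ and $4\ell\ge\ell+3\ge\log_2(2B_*/A_*)$. Thus (9) is $\gtrsim\epsilon^2d\ell/m\gtrsim\Phi$.

If $B_*<A_*$, then $\sigma=1$, and $x_*$ from (6) is at most $1/\epsilon$. Moreover $x_*\ge B_*$. This is clear when $A_*=1$, and otherwise $x_*^3\ge(\epsilon^2m)^{-1}=B_*A_*^2>B_*^3$. Take $A=B=[x_*]$. Since $\epsilon^2mx_*^3\ge1$, (9) is
$$\gtrsim\frac{\epsilon^2}{x_*^{-2}+\epsilon^2mx_*}\ge\frac1{2mx_*}=\frac\Gamma2.\qquad∎$$

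**Proof of Proposition 1.** Let $\alpha_a$ be the weight at age $a$. Take $y_i(a)=s_i/2+r(a)$, where the $s_i$ are independent uniform signs and $r(a)=\min\{\epsilon(a-1),1/2\}$. The bias is $\sum_a\alpha_ar(a)$. By (3) and Jensen's inequality, the variance averaged over the signs is at least
$$\sum_a\frac{\alpha_a^2}{4n^2}\sum_i\Big\{\frac1{\mathbb P(a\in S_i)}-1\Big\}\ge\frac{d-1}{4n}\sum_a\alpha_a^2\ge\frac1{8m}\sum_a\alpha_a^2 .$$
Let $x=\lceil x_*\rceil\le2x_*$. If the ages $a\le x$ carry at least half the weight, this is at least $1/(32mx)$. Otherwise the squared bias is at least $\min\{\epsilon^2x^2/4,1/16\}\ge1/(16mx)$. Both bounds are at least $\Gamma/64$. ∎

**Proof of Theorem 3.** Unbiasedness follows from the identity
$$y_v(1)=\frac1B\sum_{a=1}^B\big\{y_v(a)+(B-a)(y_v(a)-y_v(a+1))\big\}.$$
The adjacency matrix of the spells is the Kronecker product of the conflict matrix with a tridiagonal matrix of ones. Its norm is at most $3\lambda$, so Lemma 1 gives $\|\operatorname{Cov}(X)\|\le18\lambda$.

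If the expressions in braces in (4) are bounded by $r$, then $\operatorname{Var}(\hat\tau)\le36\lambda r^2/(nB)$. With a census, take $r=3\epsilon\chi$ and $B=\chi$. Without one, take $r=2$ and use $B\ge1/\epsilon$. In either case $B\le\chi$, so $2\chi+1$ periods suffice. ∎

**Proof of Theorem 4.** Put $B=\lfloor\min\{1/\epsilon,d/2\}\rfloor\ge\sigma/(4\epsilon)$. Draw $\theta$ uniformly from $[0,1]$, and given $\theta$ draw independent Bernoulli$(\theta)$ variables $\zeta_i$. Set $y_i(a)=\epsilon\zeta_i(B+1-a)_+$.

The experiment reveals at most $s=mB\le n/2$ of the $\zeta_i$. Reveal more, if necessary, until there are exactly $s$. Each index is chosen before its value is seen. Given $\theta$, the revealed sequence is therefore an independent Bernoulli sample, and the unrevealed variables remain independent Bernoulli variables given the data.

The beta posterior gives $\mathbb E\operatorname{Var}(\theta\mid\text{data})=1/\{6(s+2)\}$. Since $\tau=\epsilon B\sum_i\zeta_i/n$, the law of total variance bounds the Bayes risk below by
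$$(\epsilon B)^2\Big(\frac{n-s}n\Big)^2\frac1{6(s+2)}\ge\frac{\epsilon^2B}{72m}\ge\frac\Psi{288}.\qquad∎$$

**Proof of Examples 1 and 2.** Changing $m$ and $d$ by bounded factors changes $\Phi$ by a bounded factor. Indeed, on each branch $\log\Phi$ is uniformly Lipschitz in $(\log m,\log d)$, and both branches equal $\epsilon^2d/m$ when $A_*=B_*$.

In Example 1, let $E_v$ be the event that $v$ is exposed, so $\pi_v=1/d$. Suppose the closed neighborhoods of two units share $r\ge1$ units. Their normalized indicators have covariance $2^r-1$ for the same exposure and $-1$ for opposite exposures. Disjoint neighborhoods give covariance zero. Each closed neighborhood meets at most $\delta^2$ others, so absolute row sums are at most $d+\delta^22^{\delta/2+2}\le10d$. Apply Theorem 1 with $m=n/(10d)$ and Theorem 2 with $m=n/d$.

In Example 2, the conflict graph has maximum degree at most $2\delta+1\le3\delta$. Lemma 1 gives a scheme of type $(n/(18\delta),12\delta)$, and Theorems 1 and 3 give the upper bounds. Units with exposure $k$ form an independent set of the network. Theorems 2 and 4 therefore apply with $m$ equal to the independence number, for which $\delta/\gamma\le n/m\le\delta+1$. The same two observations verify the structural hypotheses of Theorems 5 and 6. ∎

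### A.3 Proofs for Section 4

**Proof of Theorem 5.** For the upper bound, hold assignments constant on blocks of $p$ periods and use only the last outcome of each block. This gives an experiment without carryover whose stability parameter is $p\epsilon$, and Theorem 3 applies. If $p\epsilon>1$, use its construction for $\epsilon=1$, which has $B=1$ and requires only boundedness.

For the lower bound, put $B=\lfloor\min\{1/\epsilon_p,d/2\}\rfloor$ and $y_i(a)=\epsilon_p\zeta_i(pB+1-a)_+/p$. Any unit observed at an age in $\{p(r-1)+1,\dots,pr\}$ has one-period exposure $k$ at age $pr$. At most $mB$ of the $\zeta_i$ are therefore revealed, and the proof of Theorem 4 applies. ∎

In the rest of the Appendix, constants depend on $p$, and $A$ is the largest power of two not exceeding $(d/\omega)^{1/(p+1)}$. Thus
$$\rho_p(d)\asymp Ad^{p+1}\asymp\frac{d^{p+2}}{A^p\omega}.\tag{10}$$
We take $d$ large enough that $2p\le A\le d/24$.

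**Proof of Theorem 6(a).**

*Step 1: one period.* Let $F$ be a set of cells inducing maximum degree at most $d/x$, where $1\le x\le d$. To *favor $F$ by $x$*, give every cell an ordinary mark with probability $1/(4d)$ and every cell of $F$ a special mark with probability $x/(4d)$, all independently.

A cell is *ordinarily selected* if it has an ordinary mark and no neighbor has one. It is *specially selected* if it has a special mark and no neighbor has any mark. The selected cells form an independent set, which we expose. The probabilities of the marks that can block a given cell sum to at most $1/2$. The two selection probabilities are therefore at least $1/(8d)$ and, for cells in $F$, at least $x/(8d)$.

For distinct cells $v,v'$, let $\gamma_{vv'}=1$ if they are adjacent. Otherwise let $\gamma_{vv'}$ be twice the sum of the probabilities of the marks that lie on common neighbors and can block $v$. As in Lemma 1, normalized selection indicators of either kind satisfy
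$$|\mathbb EZ_vZ_{v'}-1|\le\gamma_{vv'}\le1,\qquad\sum_{v'\ne v}\gamma_{vv'}\le2d.\tag{11}$$

*Step 2: the schedule.* A graph of maximum degree at most $D$ can be split into $r$ classes, each inducing maximum degree at most $D/r$. A partition minimizing the number of edges within classes has this property (Lovász, 1966).

Split the cells into $A$ such classes. Going backwards from age one, favor each class by $A$ for $p$ consecutive periods. Let $a_v\le pA$ be the smallest age in the turn of $v$.

If $p=2$, add a second round at the next ages. Split all cells into $\ell=\lfloor\frac14\log_2d\rfloor$ classes. For $s=1,\dots,\ell$, split class $s$ into $r_s=2^s\lceil\sqrt d\rceil$ subclasses. In increasing order of $s$, favor each subclass by $\ell r_s$ for two periods. This is allowed because $\ell r_s\le d$ for large $d$. For $v$ in class $s$, the smallest age $a'_v$ in this second turn satisfies $a'_v\le2A+4r_s\le6r_s$.

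At the next ages, run a census with each color class held for $p$ periods, giving outcomes $b_v$. For large $d$, the schedule takes at most $4pd$ periods. All partitions are deterministic and all marks are drawn afresh, so the design is temporally independent.

*Step 3: the estimator.* Write
$$y_v(1)=b_v+\{y_v(a_v)-b_v\}+\sum_{a<a_v}\{y_v(a)-y_v(a+1)\}.$$
If $p=2$, split the middle term further into $y_v(a_v)-y_v(a'_v)$ and $y_v(a'_v)-b_v$.

Multiply each one-period difference by the normalized ordinary indicators of $v$ at ages $a,\dots,a+p$. Multiply each remaining difference by the normalized special indicators of $v$ throughout the turn or turns it involves. The resulting $\hat y_v$ is observable and unbiased for $y_v(1)$. Set $\hat\tau=n^{-1}\sum_v\hat y_v$.

*Step 4: the variance.* Each one-period term has variance at most $\epsilon^2(8d)^{p+1}$, and terms more than $p$ ages apart are independent. Their sum has variance $\lesssim\epsilon^2Ad^{p+1}$.

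For $p\ge3$, the middle term has variance $\lesssim\epsilon^2d^2(d/A)^p$. For $p=2$ and $v$ in class $s$, its two parts have variances at most constant multiples of
$$\epsilon^2r_s^2\Big(\frac dA\Big)^2\Big(\frac d{\ell r_s}\Big)^2=\frac{\epsilon^2d^4}{A^2\ell^2}
\qquad\text{and}\qquad\epsilon^2d^2\Big(\frac d{\ell r_s}\Big)^2\le\epsilon^2d^3.$$
By (10), $\operatorname{Var}(\hat y_v)\lesssim\epsilon^2\rho_p(d)$ in all cases.

It remains to bound covariances between cells. Each $\hat y_v-b_v$ is a linear combination of products of at most $2p$ indicators from distinct periods, with absolute coefficients summing to at most $4pd\epsilon$. By (11), the covariance of a product for $v$ and a product for $v'\ne v$ is at most $4^p\sum_a\gamma_{vv'}(a)$ in absolute value. Here the sum is over the ages in the first product. Consequently,
$$\sum_{v'\ne v}|\operatorname{Cov}(\hat y_v,\hat y_{v'})|\lesssim(\epsilon d)^2d\le\epsilon^2\rho_p(d).$$
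Summing over the $2n$ cells and dividing by $n^2$ completes the proof. ∎

**Proof of Theorem 6(b).** Let $L=2^J$ be the largest power of two not exceeding $d$. Let $q_{ia}$ be the probability that unit $i$ has one-period exposure $k$ at age $a$. We repeatedly use the following union bound: if independent events have probabilities summing to $Q$, then at least $r$ of them occur with probability at most $Q^r$.

*Step 1: rarely observed units.* For $s$ with $2A\le2^s\le L$, define
$$Q_i=\sum_{a\le3A}q_{ia},\qquad Q_{is}=\sum_{2^s\le a<2^{s+2}}q_{ia},\qquad K_i=\sum_s4^{-s/p}Q_{is}.$$
By (3), the average of $Q_i$ is at most $3A/d$. The average of $K_i$ is at most
$$\frac3d\sum_{s=0}^J2^{s(1-2/p)}\lesssim(\omega/d^2)^{1/p}.$$
This is where $p=2$ differs from $p\ge3$. By Markov's inequality, at least half the units satisfy
$$Q_i\le12A/d,\qquad\sum_s4^{-s}Q_{is}^p\le K_i^p\lesssim\omega/d^2.\tag{12}$$
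For the other units take $h_i=0$ and $g_i=0$. Fix a unit satisfying (12).

*Step 2: the signal.* Call an age $a<A$ *quiet* if $q_{ia}+\dots+q_{i,a+p}\le48(p+1)/d$. These sums total at most $(p+1)Q_i$, so at most $A/4$ of the ages below $A$ are not quiet. Define
$$h_i(a)=\frac1A\,\#\{\text{quiet }a':a\le a'<A\}.$$
This function is nonincreasing, vanishes for $a\ge A$, and has $1/2\le h_i(1)\le1$.

Use as noise functions $Ah_i$ and the $\psi_s$ with $A\le2^s\le L$. Their slopes have disjoint supports. The paths in Lemma 2 thus have increments at most $\epsilon/4$ and height at most $\epsilon(2A+2L)/8\le1$.

*Step 3: the surrogate.* Put $S'=S_i\cap[1,2A)$. There are three cases.

(i) If $h_i$ vanishes on $S'$, including when $S'$ is empty, take $\tilde h_i=0$.

(ii) Suppose $S'$ is nonempty and $h_i$ equals a constant $c>0$ on it. Then $S'\subset[1,A)$. Let $u$ be the least $s$ with $2A\le2^s\le L$ and $S_i\cap I_s\ne\emptyset$, or $J+1$ if there is none. Take $\tilde h_i=c\phi_{u-1}$. This agrees with $h_i$ on $S_i$ and has $\|g_i\|^2\le4^{1-u}$.

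The event $S_i\cap[1,A)\ne\emptyset$ has probability at most $Q_i^p$ and depends only on assignments at ages below $2A$. It is therefore independent of $u$. Also $\mathbb P(u=s)\le Q_{is}^p$ for $s\le J$, and $4^{-J-1}\le d^{-2}$. By (12), this case contributes $\lesssim(A/d)^p\omega/d^2$ to $\mathbb E\|g_i\|^2$.

(iii) Otherwise take $\tilde h_i=h_i$, so that $\|g_i\|^2=A^{-2}$. There are then $a<a'$ in $S'$ with $h_i(a)\ne h_i(a')$. If $a'-a\ge p$, the unit has exposure $k$ at $2p$ distinct ages up to $3A$. If $a'-a<p$, it has exposure $k$ throughout $a,\dots,a'+p-1$, and hence throughout $a'',\dots,a''+p$ for some quiet $a''\in[a,a')$. This case therefore has probability $\lesssim(A/d)^{2p}+A/d^{p+1}$.

Combining the cases,
$$\mathbb E\|g_i\|^2\lesssim\frac{A^p\omega}{d^{p+2}}+\frac{A^{2p-2}}{d^{2p}}+\frac1{Ad^{p+1}}\lesssim\frac1{\rho_p(d)}.$$
The last step uses (10) and $A^{2p-1}\le A^{p^2-1}\le d^{p-1}$.

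*Step 4: conclusion.* In every case $\tilde h_i(1)\le h_i(1)$. Case (i) has probability at least $1-Q_i\ge1/2$, so $\mathbb E\Delta\ge1/8$. Since $n\ge\rho_p(d)$, Lemma 2 gives
$$\text{risk}\gtrsim\frac{\epsilon^2}{A^{-2}+n/\rho_p(d)}\gtrsim\frac{\epsilon^2\rho_p(d)}n.\qquad∎$$
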